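# On the loss of regularity under linear perturbations in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let a Lipschitz mapping between infinite dimensional Hilbert spaces have rate of covering $r>0$ and Lipschitz modulus $L$ at a point. How far can the rate always be lowered by a linear perturbation of norm at most $\rho\le L$? We give the exact answer, and a second exact answer for one-to-one mappings. In particular, regularity can always be destroyed by a linear operator of norm at most $L$, and this bound is best possible for every $r$. The extremal mappings are Fréchet differentiable everywhere. We also describe all ways in which the lowest attainable rate can depend on $\rho$ for closed-graph mappings between Hilbert spaces with a finite rate of covering.

**Keywords:** metric regularity, rate of covering, radius of regularity, linear perturbation, Lipschitz mapping, Hilbert space.

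## 1. Introduction

Informally, our problem is the following. An equation $F(x)=y$ remains solvable when $y$ moves a little, and the solution need not move more than $1/r$ times as far as $y$. A linear term of norm $\rho\le r$ is now added to $F$. In finite dimensions this term can be chosen so that $r$ drops by the full amount $\rho$. In a Hilbert space this may be impossible. We want to know what drop can still be guaranteed.

Throughout, $X$ and $Y$ are nonzero real Hilbert spaces, identified with their duals. Linear operators are bounded, $B(x,t)$ is a closed ball, and $\alpha^+=\max\{\alpha,0\}$.

Let $F:X\rightrightarrows Y$ have a graph which is closed near $(\bar x,\bar y)\in\operatorname{Gr}F$. The *rate of covering* $\operatorname{Sur}F(\bar x,\bar y)$ is the supremum of all $r\ge0$ such that
$$B(v,rt)\subset F(B(x,t))$$
for all $(x,v,t)\in\operatorname{Gr}F\times[0,\infty)$ close to $(\bar x,\bar y,0)$. Its reciprocal is the rate of metric regularity. The mapping is *regular* if the rate of covering is positive. For a single-valued $F$ we write $\operatorname{Sur}F(\bar x)$, and we denote by $\operatorname{lip}F(\bar x)$ the infimum of the Lipschitz constants of $F$ on neighborhoods of $\bar x$.

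We study the function
$$\sigma_F(\rho)=\inf\{\operatorname{Sur}(F+A)(\bar x,\bar y+A\bar x):\ A\text{ linear},\ \|A\|\le\rho\}.$$
Let $r=\sigma_F(0)<\infty$. Miljutin's theorem (Dmitruk, Miljutin, Osmolovskii, 1980; see Ioffe, 2000, for set-valued mappings) gives $\sigma_F(\rho)\ge(r-\rho)^+$. In finite dimensions equality holds and is attained by operators of rank one. This is due to Dontchev, Lewis, Rockafellar (2003) for $\rho=r$, and it is Theorem 3.1 of Ioffe (2003a) for $\rho\le r$.

In infinite dimensions, positive results are known under extra assumptions. Examples are a class of mappings with finite dimensional range (Mordukhovich, 2004) and perfectly regular mappings (Ioffe, Sekiguchi, 2009). On the other hand, Ioffe (2003b) showed that equality can fail for a single-valued mapping of a Hilbert space. Equality is restored if Lipschitz perturbations are allowed: see Ioffe (2003a, Theorem 4.1) for continuous mappings, and Gfrerer, Kruger (2023) for set-valued mappings between Asplund spaces. These results do not say how large the failure for linear perturbations can be, and we know of no earlier nontrivial upper estimate of $\sigma_F$ valid for all Lipschitz mappings.

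For $0<r\le L$ and $0\le\rho\le L$ set
$$\Phi(\rho)=\begin{cases} r\sqrt{1-\dfrac{\rho^2}{L^2-r^2}}, & \text{if } \rho<L-r^2/L,\\[2mm] L-\rho, & \text{if } \rho\ge L-r^2/L,\end{cases}$$
$$\Psi(\rho)=\frac{L^2+r^2-\sqrt{(L^2-r^2)^2+4r^2\rho^2}}{2r}.$$
Suppose that $\dim Y=\infty$ and that $F$ is single-valued, with $\operatorname{Sur}F(\bar x)=r$ and $\operatorname{lip}F(\bar x)=L$. We prove that $\sigma_F\le\Phi$ (Theorem 3.1), and that $\sigma_F\le\Psi$ if $F$ is one-to-one near $\bar x$ (Theorem 4.1).

For all $r$ and $L$, each estimate is attained, for all $\rho$ at once, by a mapping of $\ell_2$ which is Fréchet differentiable everywhere and $C^\infty$ away from one point (Theorem 5.1). Thus the equality $\sigma_F(\rho)=r-\rho$ survives when $L=r$. As soon as $L>r$, the guaranteed loss for small $\rho$ is only of order $\rho^2$. Curiously, the estimate by $\Phi$ is false for finite dimensional $Y$ (Remark 6.1).

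One of the examples also marks the limit of Theorem 4.1 of Ioffe (2003a). Gfrerer, Kruger (2023, Remark 3.1) noticed that the Lipschitz perturbation constructed there is shown to be locally of rank one only away from $\bar x$. We show that this restriction cannot be removed.

Finally, for closed-graph mappings with a finite rate of covering, the functions $\sigma_F$ are exactly the nonnegative nonincreasing functions $\sigma$ for which $\sigma(\rho)^2-\rho^2$ is concave (Theorem 6.1). The next section collects the tools common to all the proofs.

## 2. Weak limits and the regularity criterion

For $(x,v)\in\operatorname{Gr}F$, the Fréchet coderivative $D^*F(x,v)(y)$ consists of all $p\in X$ such that
$$\langle p,u-x\rangle-\langle y,w-v\rangle\le o(\|u-x\|+\|w-v\|),\qquad (u,w)\in\operatorname{Gr}F.$$

**Theorem 2.1** (Kruger, 1988; see also Ioffe, 2000, and Mordukhovich, 2006, Section 4.1). *If $\operatorname{Gr}F$ is closed near $(\bar x,\bar y)$, then*
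$$\operatorname{Sur}F(\bar x,\bar y)=\lim_{\varepsilon\searrow0}\inf\{\|p\|:\ p\in D^*F(x,v)(y),\ \|y\|=1,\ \|x-\bar x\|+\|v-\bar y\|<\varepsilon\}.$$

Call a bounded sequence $(p_n,y_n)$ *normal* if $\|y_n\|=1$ and $p_n\in D^*F(x_n,v_n)(y_n)$ for some $(x_n,v_n)\to(\bar x,\bar y)$. Adding a linear operator $A$ to $F$ adds $A^*y$ to the coderivative. So, if the rate of covering of $F$ is finite,
$$\operatorname{Sur}(F+A)(\bar x,\bar y+A\bar x)=\min\{\liminf\|p_n+A^*y_n\|:\ (p_n,y_n)\text{ normal}\}.\tag{1}$$

For single-valued mappings we need two more flexible notions.

**Definition 2.1.** Let $F$ be Lipschitz near $\bar x$. A bounded sequence $(p_n,y_n)$ is *supporting* if $\|y_n\|\to1$ and there are $x_n\to\bar x$ and positive numbers $\delta_n,\varepsilon_n\to0$ such that
$$\langle y_n,F(x)-F(x_n)\rangle-\langle p_n,x-x_n\rangle\ge-\varepsilon_n\delta_n,\qquad x\in B(x_n,\delta_n).\tag{2}$$
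A bounded sequence is *flat* if, for some such $x_n,\delta_n,\varepsilon_n$, the absolute value of the left side of (2) is at most $\varepsilon_n\delta_n$ on $B(x_n,\delta_n)$. No normalization of $y_n$ is required for flatness.

A normal sequence of a Lipschitz mapping is supporting, as is seen by taking $\delta_n$ small enough. Moreover, every supporting sequence satisfies
$$\operatorname{Sur}(F+A)(\bar x)\le\liminf\|p_n+A^*y_n\|.\tag{3}$$
Since $(p_n+A^*y_n,y_n)$ is supporting for $F+A$, it suffices to check this for $A=0$. If $0<r'<\operatorname{Sur}F(\bar x)$ and $n$ is large, some $x\in B(x_n,\delta_n)$ satisfies $F(x)=F(x_n)-r'\delta_ny_n/\|y_n\|$. Then (2) gives $r'\|y_n\|\le\|p_n\|+\varepsilon_n$.

**Definition 2.2.** A sequence $(p_n,y_n)$ has *type* $t=(a,b,c,d)$ if it converges weakly to some $(p,y)$ and
$$a=\|p\|^2,\quad b=\lim\|p_n-p\|^2,\quad c=\|y\|^2,\quad d=\lim\|y_n-y\|^2.$$

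In this case $\|p_n\|^2\to a+b$ and $\|y_n\|^2\to c+d$. Every bounded sequence has a subsequence with a type. Set
$$E_\rho(t)=\big[(\sqrt a-\rho\sqrt c)^+\big]^2+\big[(\sqrt b-\rho\sqrt d)^+\big]^2.$$

**Lemma 2.1.** *If $(p_n,y_n)$ has type $t$, then*
$$\min_{\|A\|\le\rho}\ \liminf\|p_n+A^*y_n\|^2=E_\rho(t).$$

*Proof.* By weak convergence,
$$\|p_n+A^*y_n\|^2=\|p+A^*y\|^2+\|p_n-p+A^*(y_n-y)\|^2+o(1).$$
So the lower limit is at least $E_\rho(t)$.

We now construct $A$. If $ac>0$, put $A^*y=-\min\{1,\rho\sqrt{c/a}\}\,p$; otherwise put $A^*y=0$. If $bd>0$, Gram–Schmidt orthogonalization along a subsequence gives orthonormal sequences $f_n\perp y$ and $g_n\perp p$ with
$$\|y_n-y-\sqrt d\,f_n\|\to0,\qquad\|p_n-p-\sqrt b\,g_n\|\to0.$$
In this case put $A^*f_n=-\min\{\rho,\sqrt{b/d}\}\,g_n$. Let $A^*$ vanish on the orthogonal complement of the vectors used. By orthogonality $\|A\|\le\rho$. Along the subsequence, the two terms in the first display tend to the two terms of $E_\rho(t)$. ∎

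Next we linearize $E_\rho$. For $\rho>0$ and $a,c\ge0$, elementary calculus gives
$$\big[(\sqrt a-\rho\sqrt c)^+\big]^2=\sup_{0<\theta\le1}(1-\theta)(a-\rho^2c/\theta).\tag{4}$$
Hence $E_\rho$ is the supremum, over $\theta,\eta\in(0,1]$, of the functions
$$\ell_{\theta,\eta}(t)=(1-\theta)(a-\rho^2c/\theta)+(1-\eta)(b-\rho^2d/\eta).$$
They are linear in $t$ and concave in $(\theta,\eta)$. By the minimax theorem (Sion, 1958), any finite set of types $t^i$ satisfies
$$\min\{E_\rho(t):\ t\in\operatorname{conv}\{t^i\}\}=\sup_{\theta,\eta}\ \min_i\ \ell_{\theta,\eta}(t^i).\tag{5}$$

We shall use two simple bounds. If $a+b=r^2$ and $c+d=1$, then
$$\ell_{\theta,\eta}(t)\le r^2\big(1-\min\{\theta,\eta\}\big)-\rho^2\Big(\frac1{\max\{\theta,\eta\}}-1\Big).\tag{6}$$
If $0<\rho\le L$, then by (4)
$$h(\theta):=(1-\theta)(L^2-\rho^2/\theta)\le(L-\rho)^2.\tag{7}$$

## 3. The Lipschitz case

This section is devoted to the first estimate.

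**Theorem 3.1.** *Let $\dim Y=\infty$, and let $F:X\to Y$ be Lipschitz near $\bar x$, with $\operatorname{Sur}F(\bar x)=r>0$ and $\operatorname{lip}F(\bar x)=L$. Then for every $\rho\in[0,L]$ there is a linear operator $A$ such that $\|A\|\le\rho$ and*
$$\operatorname{Sur}(F+A)(\bar x)\le\Phi(\rho).$$
*In particular, $F+A$ fails to be regular near $\bar x$ for some $A$ with $\|A\|\le L$.*

Linear perturbations may be unable to shorten the vectors $p_n$ of a sequence which realizes the rate $r$. This happens for the type $(0,r^2,1,0)$. The following lemma lets us mix any supporting sequence with one that they can shorten. Its proof uses minimization with a smooth penalty, in the spirit of Lemma 3.1 of Ioffe (2003a).

**Lemma 3.1.** *Under the assumptions of the theorem, let $t$ be the type of a supporting sequence and let $\tau\in[0,1]$. Then, for some $\lambda\in[0,L]$, there is a supporting sequence of type $(1-\tau)t+\tau(0,\lambda^2,0,1)$.*

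*Proof.* Let $(p_n,y_n)$ have type $t$ and satisfy (2). On the unit ball of $X$ consider the mappings
$$F_n(u)=\delta_n^{-1}\big(F(x_n+\delta_nu)-F(x_n)\big).$$
We may assume that they are $L_n$-Lipschitz with $L_n\to L$.

We construct vectors $v_n\in Y$ and $q_n\in X$ by induction. Let $M_n$ be the span of $p_n,q_1,\dots,q_{n-1}$, and let $P_n$ be the orthogonal projection onto $M_n^\perp$. The set $F_n(M_n\cap B(0,1))$ is compact. As $\dim Y=\infty$, there is a unit vector $v_n$ orthogonal to $y_n,v_1,\dots,v_{n-1}$ and to a finite $\varepsilon_n$-net of this set. Then
$$\langle v_n,F_n(u)\rangle\ge-\varepsilon_n-L_n\|P_nu\|,\qquad\|u\|\le1.$$

Put $w_n=\sqrt{1-\tau}\,y_n+\sqrt\tau\,v_n$ and $g_n(u)=L_n(\|P_nu\|^2+\varepsilon_n^2)^{1/2}$, and let
$$f_n(u)=\langle w_n,F_n(u)\rangle-\sqrt{1-\tau}\,\langle p_n,u\rangle+\sqrt\tau\,g_n(u)+\sqrt{\varepsilon_n}\,\|u\|^2.$$
Choose $u_n$ minimizing $f_n$ on the unit ball up to $\varepsilon_n^3$, and set $q_n=-\nabla g_n(u_n)$. Then $q_n\perp M_n$ and $\|q_n\|\le L_n$. This completes the induction step.

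We have $f_n(0)\le L_n\varepsilon_n$ and $f_n(u)\ge-2\varepsilon_n+\sqrt{\varepsilon_n}\|u\|^2$. Therefore $u_n\to0$, and $B(u_n,\varepsilon_n^2)$ lies in the unit ball for large $n$. The gradient of $g_n$ is $(L_n/\varepsilon_n)$-Lipschitz. So for $u\in B(u_n,\varepsilon_n^2)$ the inequality $f_n(u)\ge f_n(u_n)-\varepsilon_n^3$ yields
$$\langle w_n,F_n(u)-F_n(u_n)\rangle-\langle\sqrt{1-\tau}\,p_n+\sqrt\tau\,q_n,\,u-u_n\rangle\ge-C\varepsilon_n^{5/2},$$
with $C$ independent of $n$ and $u$. Thus $(\sqrt{1-\tau}\,p_n+\sqrt\tau\,q_n,\,w_n)$ is supporting, with centers $x_n+\delta_nu_n$ and radii $\delta_n\varepsilon_n^2$.

The sequences $(q_n)$ and $(v_n)$ are bounded and orthogonal, hence weakly null. Also $q_n\perp p_n$ and $v_n\perp y_n$. Along a subsequence with $\|q_n\|\to\lambda$ we get the required type. ∎

*Proof of Theorem 3.1.*

**1.** We may assume that $\rho>0$. By (1) there is a supporting sequence of type $t^0=(a,b,c,d)$ with $a+b=r^2$ and $c+d=1$. Let $t^1=(0,L^2,0,1)$, so that $\ell_{\theta,\eta}(t^1)=h(\eta)$. We claim that
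$$\min\{\ell_{\theta,\eta}(t^0),\,h(\eta)\}\le\Phi(\rho)^2\quad\text{for all }\theta,\eta\in(0,1].\tag{8}$$

For $\rho\ge L-r^2/L$ this follows from (7). For smaller $\rho$ put
$$\eta_-=\frac{\rho^2}{L^2-r^2},\qquad\eta_+=\frac{L^2-r^2}{L^2}.$$
Then $\eta_-<\eta_+$ and
$$h(\eta)-\Phi(\rho)^2=-L^2(\eta-\eta_-)(\eta-\eta_+)/\eta.$$
So only $\eta\in(\eta_-,\eta_+)$ needs attention. If $\eta\le\theta$, then (6) gives
$$\ell_{\theta,\eta}(t^0)\le r^2(1-\eta_-)=\Phi(\rho)^2.$$
If $\eta\ge\theta$, it gives
$$\ell_{\theta,\eta}(t^0)\le r^2-\rho^2(1/\eta_+-1)=\Phi(\rho)^2.$$
This proves (8).

**2.** By (5) and (8), $E_\rho((1-\tau)t^0+\tau t^1)\le\Phi(\rho)^2$ for some $\tau\in[0,1]$. The function $E_\rho$ is nondecreasing in the second coordinate. Hence Lemma 3.1 provides a supporting sequence whose type $t$ satisfies $E_\rho(t)\le\Phi(\rho)^2$. It remains to apply Lemma 2.1 and (3). ∎

## 4. The one-to-one case

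When $F$ is invertible, its inverse is a further source of supporting sequences, and the estimate improves.

**Theorem 4.1.** *Suppose, in addition to the assumptions of Theorem 3.1, that $F$ is one-to-one near $\bar x$. Then for every $\rho\in[0,L]$ there is a linear operator $A$ such that $\|A\|\le\rho$ and*
$$\operatorname{Sur}(F+A)(\bar x)\le\Psi(\rho).$$

By regularity, the local inverse $G$ of $F$ is defined near $\bar y=F(\bar x)$, and $\operatorname{lip}G(\bar y)=1/r$. In particular $\dim X=\infty$. Since both mappings are Lipschitz, $(p_n,y_n)$ is flat for $F$ if and only if $(y_n,p_n)$ is flat for $G$. Taking $x-x_n$ in the direction of $p_n$ in Definition 2.1, we see that flat sequences of $F$ satisfy
$$\|p_n\|\le L\|y_n\|+o(1).\tag{9}$$

Two lemmas are needed. The first rests on the known principle that an almost maximal difference quotient forces approximate differentiability (see Fitzpatrick, 1984).

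**Lemma 4.1.** *Under the assumptions of the theorem, $F$ has a flat sequence with $\|p_n\|=r$ and $\|y_n\|=1$.*

*Proof.* Choose $z_n\to\bar y$, $\gamma_n\searrow0$ and unit vectors $y_n$ such that the points $z_n^\pm=z_n\pm\gamma_ny_n$ satisfy
$$\|G(z_n^+)-G(z_n^-)\|/(2\gamma_n)\to1/r.$$
Let $p_n$ have norm $r$ and the direction of $G(z_n^+)-G(z_n^-)$, and put $g_n=\langle p_n,G(\cdot)\rangle$. For suitable positive $\mu_n\to0$, the function $g_n$ is $(1+\mu_n)$-Lipschitz on $B(z_n,\gamma_n)$ and $g_n(z_n^+)-g_n(z_n^-)\ge2\gamma_n(1-\mu_n)$.

Let $\|w\|\le\delta_n:=\sqrt{\mu_n}\,\gamma_n$. Then
$$\|\gamma_ny_n\pm w\|\le\gamma_n\pm\langle y_n,w\rangle+\mu_n\gamma_n/2.$$
Estimate $g_n(z_n+w)$ from above by comparison with $g_n(z_n^-)$, and from below by comparison with $g_n(z_n^+)$. This gives, uniformly in $w$,
$$g_n(z_n+w)=g_n(z_n^-)+\gamma_n+\langle y_n,w\rangle+O(\mu_n\gamma_n).$$
As $\mu_n\gamma_n=o(\delta_n)$, the sequence $(y_n,p_n)$ is flat for $G$. ∎

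The second lemma uses the following case of the uniform approximation theorem of Bates, Johnson, Lindenstrauss, Preiss, Schechtman (1999).

*Given a Hilbert space $X$, $\varepsilon>0$ and $m\in\mathbb N$, there is $\kappa(\varepsilon,m)>0$ with the following property. For every $K$-Lipschitz mapping from a ball of radius $\delta$ in $X$ into the Euclidean space $\mathbb R^m$, there is a sub-ball of radius $\delta'\ge\kappa(\varepsilon,m)\delta$ on which the mapping differs from a continuous affine mapping by at most $\varepsilon K\delta'$.*

**Lemma 4.2.** *Let $\dim Y=\infty$, let $F:X\to Y$ be any mapping Lipschitz near $\bar x$, and let $(p_n^0,y_n^0)$ be a flat sequence of type $t^0$. After passing to a subsequence, one can find sequences $(p_n^i,y_n^i)$ of types $t^i$, $i=1,2$, such that:*

*(a) $\|y_n^1\|=\|y_n^2\|=1$, the sequence $(y_n^1)$ converges in norm, and $(p_n^2,y_n^2)$ is weakly null;*

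*(b) for all $\tau_0,\tau_1,\tau_2\ge0$, the sequence $\sum_i\sqrt{\tau_i}\,(p_n^i,y_n^i)$ is flat and has type $\sum_i\tau_it^i$.*

*Proof.* Let $(p,y)$ be the weak limit of the given sequence, and let $x_n,\delta_n,\varepsilon_n$ witness its flatness. Passing to a subsequence, assume that $\varepsilon_n\le\kappa(1/n,n+6)/n$ and that $F$ is $K$-Lipschitz on every $B(x_n,\delta_n)$. Fix a three dimensional subspace $Y_0\perp y$.

At the $n$-th step choose a subspace $Y_n$ of dimension $n+2$ orthogonal to $Y_0,y_n^0,y_1^2,\dots,y_{n-1}^2$. Choose also a subspace $N_n$ of dimension $n+6$ containing $y_n^0$, $Y_0$ and $Y_n$. Apply the quoted theorem to $F$ followed by the orthogonal projection onto $N_n$. We obtain a ball $B(x_n',\delta_n')\subset B(x_n,\delta_n)$ with $\varepsilon_n\delta_n\le\delta_n'/n$, and a linear operator $S_n:N_n\to X$, such that
$$|\langle v,F(x)-F(x_n')\rangle-\langle S_nv,x-x_n'\rangle|\le2K\|v\|\delta_n'/n$$
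for $v\in N_n$ and $x\in B(x_n',\delta_n')$. In particular $\|S_n\|\le3K$.

By counting dimensions, we can find unit vectors $y_n^1\in Y_0$ and $y_n^2\in Y_n$ such that the vectors $p_n^i=S_ny_n^i$ satisfy
$$p_n^1\perp p,\ p_n^0;\qquad p_n^2\perp p_n^0,\ p_n^1,\ p_1^2,\dots,p_{n-1}^2.$$
All three sequences are flat on the same balls $B(x_n',\delta_n')$, hence so are their linear combinations. The sequences $(p_n^2)$ and $(y_n^2)$ are bounded and orthogonal, so they are weakly null. Pass to a subsequence along which $(y_n^1)$ converges and the types exist. This gives (a).

For $i\ne j$ we have $\langle p_n^i,p_n^j\rangle\to0$ and $\langle y_n^i,y_n^j\rangle\to0$, and the corresponding weak limits are orthogonal. So all mixed terms disappear in the computation of the type, and (b) follows. ∎

*Proof of Theorem 4.1.*

**1.** Assume that $\rho>0$. Let $\theta_-\in(0,1]$ be the positive root of $r^2\theta^2+(L^2-r^2)\theta=\rho^2$, and put
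$$\theta_+=\frac{\rho^2}{L^2\theta_-}=\frac{L^2-r^2+r^2\theta_-}{L^2}\in[\theta_-,1].$$
Then $\Psi(\rho)=r(1-\theta_-)\ge(r-\rho)^+$. Direct substitution gives
$$h(\theta)-\Psi(\rho)^2=-L^2(\theta-\theta_-)(\theta-\theta_+)/\theta,\tag{10}$$
$$r^2(1-\theta_-)-\rho^2(1/\theta_+-1)=\Psi(\rho)^2.\tag{11}$$

**2.** By Lemma 4.1 there is a flat sequence of type $t^0=(a,b,c,d)$ with $a+b=r^2$ and $c+d=1$. We distinguish two cases.

(A) $a\ge r^2c$. Apply Lemma 4.2 to $F$. In view of (9), we get
$$t^1=(a_1,b_1,1,0),\quad t^2=(0,b_2,0,1),\qquad a_1+b_1\le L^2,\quad b_2\le L^2.$$

(B) $a<r^2c$. Apply Lemma 4.2 to $G$ and interchange the components. By (9), the norms of the $Y$-components of the two new sequences have positive limits. Rescale the sequences to make these limits equal to one. We get
$$t^1=(a_1,0,c_1,d_1),\quad t^2=(0,b_2,0,1),\qquad a_1,b_2\le L^2,\quad c_1+d_1=1.$$

In both cases every convex combination of $t^0,t^1,t^2$ is the type of a supporting sequence of $F$. By (3), (5) and Lemma 2.1, it suffices to show that $\min_i\ell_{\theta,\eta}(t^i)\le\Psi(\rho)^2$ for all $\theta,\eta$.

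**3.** Suppose that all three values exceed $\Psi(\rho)^2$ for some $\theta,\eta$. We have
$$\ell_{\theta,\eta}(t^0)=c(1-\theta)(r^2-\rho^2/\theta)+d(1-\eta)(r^2-\rho^2/\eta)+(\eta-\theta)(a-r^2c).$$
By (4), the first two terms add up to at most $[(r-\rho)^+]^2\le\Psi(\rho)^2$. So the last term is positive. This means that $\theta<\eta$ in case (A) and $\eta<\theta$ in case (B).

In either case the form of $t^1$ now gives $\ell_{\theta,\eta}(t^1)\le h(\theta)$. Also $\ell_{\theta,\eta}(t^2)\le h(\eta)$. By (10), both $\theta$ and $\eta$ therefore lie in $(\theta_-,\theta_+)$. But then (6) and (11) give $\ell_{\theta,\eta}(t^0)\le\Psi(\rho)^2$, a contradiction. ∎

## 5. Exactness of the estimates

We now show that neither estimate can be improved for any values of the parameters.

**Theorem 5.1.** *Let $0<r\le L$. There are Lipschitz mappings $F_1,F_2:\ell_2\to\ell_2$, Fréchet differentiable everywhere and $C^\infty$ away from the origin, with $\operatorname{Sur}F_i(0)=r$ and $\operatorname{lip}F_i(0)=L$, such that the following holds at $\bar x=0$ for all $\rho\in[0,L]$:*

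*(a) $\sigma_{F_1}(\rho)=\Phi(\rho)$;*

*(b) $F_2$ is a bi-Lipschitz bijection and $\sigma_{F_2}(\rho)=\Psi(\rho)$;*

*(c) $\operatorname{Sur}(F_2+H)(0)\ge\Phi(\rho)$ whenever $\operatorname{lip}H(0)\le\rho$ and $H$ maps a neighborhood of zero into a finite dimensional embedded $C^1$ submanifold of $\ell_2$.*

Minimizing a convex function of one variable, one finds that
$$\Phi(\rho)=\min_{0\le s\le1}\Big(\sqrt{r^2(1-s^2)+L^2s^2}-\rho s\Big).\tag{12}$$
In particular $\Phi$ is concave, so $\Phi(\rho)\ge r(1-\rho/L)>r-\rho$ if $L>r$ and $\rho>0$. Part (c) covers every $H$ which near zero has the form $\xi(x)y$, up to a $C^1$ diffeomorphism of the range. Hence the perturbation in Theorem 4.1 of Ioffe (2003a) cannot in general be of rank one, or of any finite rank, on a full neighborhood of the point.

The examples are built from paths of linear operators. The device is a slow logarithmic change of the operator, familiar from the spiral mappings of John (1961).

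**Lemma 5.1.** *Let $S(s):Y\to X$, $0\le s\le1$, be a path of linear operators which is continuous and piecewise $C^\infty$ in the operator norm, and let $\delta,\varepsilon>0$. Then there is a $C^\infty$ mapping $\Theta:X\to Y$, equal to $S(0)^*$ for $\|x\|\ge\delta$ and to $S(1)^*$ near zero, such that for every $x$ there is an $s$ with*
$$\Theta(x)=S(s)^*x,\qquad\|\Theta'(x)^*-S(s)\|\le\varepsilon.$$
*Every $s$ occurs in this way for some $x$ with $0<\|x\|\le\delta$.*

*Proof.* Reparametrize the path so that it is $C^\infty$ on $\mathbb R$ and constant on $(-\infty,0]$ and on $[1,\infty)$. For $\nu>0$ put
$$s(x)=\nu\log(\delta/\|x\|),\qquad\Theta(x)=S(s(x))^*x,\qquad\Theta(0)=0.$$
As $\|\nabla s(x)\|=\nu/\|x\|$, we have $\|\Theta'(x)-S(s(x))^*\|\le\nu\max\|S'\|$. It remains to take $\nu$ small. ∎

*Proof of Theorem 5.1.*

**Step 1.** Let $e_0,e_1,\dots$ be the standard basis. Let $D_\lambda e_0=\lambda e_0$ and $D_\lambda e_j=Le_j$ for $j\ge1$. For each example we specify a linear isometry $U$ and paths $S_n$, $n\ge1$, which start at $LU$ and consist of two legs.

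For $F_1$, take isometries $U,V_1,V_2,\dots$ with mutually orthogonal ranges. The first leg is $L(\cos s\,U+\sin s\,V_n)$, $0\le s\le\pi/2$. The second is $V_nD_\lambda$, with $\lambda$ decreasing from $L$ to $r$.

For $F_2$, take $U=I$. Let $U_n$ be the cyclic permutation $e_0\mapsto e_1\mapsto\dots\mapsto e_{2n}\mapsto e_0$, the other basis vectors being fixed. This permutation is even, so a smooth path of orthogonal operators joins $I$ to $U_n$. The first leg is $L$ times this path. The second is $D_\lambda U_n$, with $\lambda$ decreasing from $L$ to $r$.

In either case apply Lemma 5.1 to $S_n$ with $\delta_n=8^{-n}$ and $\varepsilon_n=r/(2n)$, obtaining $\Theta_n$. Let $z_n=2^{-n}e_0$. The balls $B_n=B(z_n,\delta_n)$ are disjoint. Define
$$F(x)=LU^*z_n+\Theta_n(x-z_n)\ \text{ on }B_n,\qquad F(x)=LU^*x\ \text{ elsewhere}.$$

This mapping is $C^\infty$ away from zero. On $B_n$ we have $\|F(x)-LU^*x\|\le2L\delta_n$, so $F$ is Fréchet differentiable at zero with $F'(0)=LU^*$. Since $\|F'\|\le L+\varepsilon_n$ on $B_n$, the mapping is Lipschitz and $\operatorname{lip}F(0)=L$.

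The coderivative of $F$ at $x$ is $F'(x)^*$. All operators $T$ on the paths satisfy $\|Ty\|\ge r\|y\|$, and at the end of each path equality holds for some $y\ne0$. By Theorem 2.1, $\operatorname{Sur}F(0)=r$.

For $F_2$ the operators on the paths are invertible, so $\|\Theta_n'(x)^{-1}\|\le2/r$ for all $x$. By the Hadamard–Lévy theorem, a $C^1$ mapping between Banach spaces whose derivatives have uniformly bounded inverses is a global diffeomorphism. Thus $\Theta_n$ is a diffeomorphism. It equals $LI$ outside $B(0,\delta_n)$, so $F_2$ maps $B_n$ bijectively onto $LB_n$. Hence $F_2$ is a bijection. Its inverse is continuous at zero and has derivative bounded by $2/r$ elsewhere, so it is Lipschitz.

**Step 2.** By Theorems 3.1 and 4.1, only lower estimates remain to be proved, and we may assume that $\rho>0$. Every normal sequence has a subsequence $(p_k,y_k)$ with a type $t=(a,b,c,d)$, $c+d=1$, for which one of the following holds:

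(i) $\|p_k\|\to L$;

(ii) $p_k=T_ky_k+o(1)$, where $T_k$ lies on the second leg of $S_{n_k}$ and has parameter $\lambda_k$, with $n_k\to\infty$ and $\lambda_k\to\lambda\in[r,L]$.

In case (i), $\liminf\|p_k+A^*y_k\|\ge L-\rho$ whenever $\|A\|\le\rho$. This number is at least $\Phi(\rho)$ by (12), and at least $\Psi(\rho)$ by (7) and (10). So, by (1) and Lemma 2.1, parts (a) and (b) reduce to estimating $E_\rho(t)$ in case (ii).

For $F_1$, the sequence $(p_k)$ is weakly null, because the ranges of the $V_n$ are mutually orthogonal. Moreover,
$$\|T_ky_k\|^2\ge L^2-(L^2-r^2)\langle y_k,e_0\rangle^2,\qquad\lim\langle y_k,e_0\rangle^2\le c.$$
Hence $b\ge r^2c+L^2d$, and (12) gives $\sqrt b-\rho\sqrt d\ge\Phi(\rho)$. This proves (a).

For $F_2$, we may assume that $\langle y_k,e_{2n_k}\rangle\to\alpha$. Let $y$ be the weak limit of $(y_k)$, and let $R$ be the shift $e_j\mapsto e_{j+1}$. Computing coordinates, we see that $(p_k)$ converges weakly to $\lambda\alpha e_0+LRy$, while $\|p_k\|^2\to\lambda^2\alpha^2+L^2(1-\alpha^2)$. Therefore
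$$t=\alpha^2(\lambda^2,0,0,1)+c\,(L^2,0,1,0)+(d-\alpha^2)(0,L^2,0,1).$$
This is a convex combination, since $b=L^2(d-\alpha^2)\ge0$. By (10) and (11), the function $\ell_{\theta_-,\theta_+}$ is at least $\Psi(\rho)^2$ at each of the three vectors. So $E_\rho(t)\ge\Psi(\rho)^2$, which proves (b).

**Step 3.** Let $H$ be as in (c), and let $P$ be the orthogonal projection onto the tangent space of the submanifold at $H(0)$. Then
$$\|(I-P)(H(x)-H(u))\|=o(\|x-u\|)\quad\text{as }x,u\to0.$$
A normal sequence of $F_2+H$ has the form $(p_k+q_k,y_k)$, where $p_k=F_2'(x_k)^*y_k$, $x_k\to0$, and
$$\langle q_k,u-x_k\rangle\le\langle y_k,H(u)-H(x_k)\rangle+o(\|u-x_k\|).$$
It follows that $\|q_k\|\le\rho\|Py_k\|+o(1)$.

Pass to a subsequence as in Step 2. Since $P$ has finite rank, $\lim\|Py_k\|\le\sqrt c$. In both cases (i) and (ii) we have $a+b\ge L^2c+r^2d$. Thus, by (12),
$$\liminf\|p_k+q_k\|\ge\sqrt{L^2c+r^2d}-\rho\sqrt c\ge\Phi(\rho).$$
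Now (c) follows from Theorem 2.1. ∎

## 6. The general case

Without the Lipschitz assumption, the rate need not decrease at all. There is nevertheless a restriction on the way in which it can decrease, and the last theorem shows that it is the only one.

**Theorem 6.1.** *(a) Let $F:X\rightrightarrows Y$ have closed graph and $\operatorname{Sur}F(\bar x,\bar y)<\infty$. Then $\sigma_F$ is nonincreasing and $\sigma_F(\rho)^2-\rho^2$ is concave on $[0,\infty)$.*

*(b) Let $\sigma:[0,\infty)\to[0,\infty)$ be nonincreasing, with $\sigma(\rho)^2-\rho^2$ concave, and let $Y$ be separable. Then there is a continuous mapping $F:\ell_2\to Y$, of class $C^\infty$ away from the origin, such that $\sigma_F=\sigma$ at $\bar x=0$.*

*Proof.* **Step 1.** Monotonicity in (a) is clear. By (1), $\sigma_F(\rho)^2-\rho^2$ is the infimum of
$$\liminf\big(\|p_n+\rho A^*y_n\|^2-\rho^2\big)$$
over all normal sequences and all $A$ with $\|A\|\le1$. The expression in parentheses is concave in $\rho$. Lower limits and infima preserve concavity, so (a) follows.

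**Step 2.** Let $\sigma$ be as in (b). It is continuous: on $(0,\infty)$ by concavity, and at zero by concavity and monotonicity together.

Fix $\rho_0>0$. A supporting line to $\sigma^2-\rho^2$ at $\rho_0$ gives real numbers $\alpha,\gamma$ such that $\sigma(\rho)^2\le(\rho-\alpha)^2+\gamma$ for all $\rho\ge0$, with equality at $\rho_0$. Monotonicity forces $\alpha\ge\rho_0$. Taking $\rho=\alpha$, we see that $\gamma=\beta^2$ with $\beta\ge\sigma(\alpha)$. Using monotonicity again, we get $\sigma(\rho)^2\le[(\alpha-\rho)^+]^2+\beta^2$.

Letting $\rho_0$ run through the positive rationals, we obtain pairs $\alpha_n>0$, $\beta_n\ge0$ such that
$$\sigma(\rho)=\inf_n\sqrt{[(\alpha_n-\rho)^+]^2+\beta_n^2}.\tag{13}$$
Indeed, the two sides agree at the positive rationals, and the right side is 1-Lipschitz. We arrange that every pair is repeated infinitely often.

**Step 3.** Fix unit vectors $e\in Y$ and $u\in\ell_2$, and isometries $V_n:Y\to\ell_2$ whose ranges are orthogonal to each other and to $u$. Let $r_n=(\alpha_n^2+\beta_n^2)^{1/2}$, and choose an increasing sequence $L_n\ge\max\{n,r_n\}$. For $1\le\mu\le L_n/r_n$ define
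$$T_{n,\mu}e=\mu(\alpha_nu+\beta_nV_ne),\qquad T_{n,\mu}=L_nV_n\ \text{ on }e^\perp.$$

Let the path $S_n$ start at $L_nV_n$ and proceed as follows. First rotate the image of $e$ in the plane of $V_ne$ and $u$ until $T_{n,L_n/r_n}$ is reached. Then decrease $\mu$ to $1$. Return to $L_nV_n$ by the same route. Finally follow $L_n(\cos s\,V_n+\sin s\,V_{n+1})$ to $L_nV_{n+1}$, and increase the factor to $L_{n+1}$. Every operator on this path has norm at most $L_{n+1}$. It is either some $T_{n,\mu}$ or an isometry multiplied by a number not less than $n$.

Apply Lemma 5.1 successively to the paths $S_n$, with $\varepsilon_n=1/n$ and radii $\delta_n\le1/(nL_{n+1})$. Choose $\delta_{n+1}<\delta_n/2$ so small that the $n$-th path is completed outside $B(0,2\delta_{n+1})$. In particular, $\Theta_n=L_{n+1}V_{n+1}^*$ on that ball. Define
$$F=\Theta_n\ \text{ for }\delta_{n+1}\le\|x\|\le\delta_n,\qquad F=\Theta_1\ \text{ for }\|x\|\ge\delta_1,\qquad F(0)=0.$$
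Then $F$ is $C^\infty$ away from zero. It is continuous at zero, because $\|F\|\le1/n$ on the $n$-th annulus.

**Step 4.** Let $\|y\|=1$ and $x=-\delta_nV_ny$. Then $F(x)=-\delta_nL_ny$, so for any $p$
$$\frac{\langle p,x\rangle-\langle y,F(x)\rangle}{\|x\|+\|F(x)\|}=\frac{L_n-\langle p,V_ny\rangle}{1+L_n}.\tag{14}$$
This has a positive limit. Hence $D^*F(0,0)(y)=\emptyset$.

Since normal sequences are bounded, each of them must therefore satisfy $p_k=T_{n_k,\mu_k}y_k+o(1)$ with $n_k\to\infty$. Boundedness also implies that the component of $y_k$ in $e^\perp$ tends to zero and that $(r_{n_k})$ is bounded. Pass to a subsequence which has a type $t$ and along which $(\alpha_{n_k},\beta_{n_k})\to(\alpha,\beta)$.

The component of $p_k$ in the range of $V_{n_k}$ is weakly null, and $\mu_k\ge1$. So $t=(a,b,1,0)$ with $a\ge\alpha^2$ and $b\ge\beta^2$. By (13), $E_\rho(t)\ge\sigma(\rho)^2$.

Conversely, each pair $(\alpha,\beta)$ of our list occurs infinitely often. Along the corresponding indices it gives a normal sequence $(\alpha u+\beta V_ne+o(1),\,e)$ of type $(\alpha^2,\beta^2,1,0)$. Now (1), Lemma 2.1 and (13) show that $\sigma_F=\sigma$. ∎

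**Remark 6.1.** Repeat the gluing of Step 3 with $L_n=1$, using only the paths $\cos s\,V_n+\sin s\,V_{n+1}$. The resulting mapping is Lipschitz with $\operatorname{lip}F(0)=1$, and (14) still has a positive limit. In every normal sequence, $(p_k)$ is now weakly null and $\|p_k\|\to1$. By (1),
$$\operatorname{Sur}(F+A)(0)\ge1=\operatorname{Sur}F(0)\quad\text{for every compact }A.$$
With $\dim Y<\infty$, this shows that the assumption $\dim Y=\infty$ in Theorem 3.1 is necessary. With $Y=\ell_2$, it shows that the operator in that theorem cannot in general be compact, even when $L=r$.

**Remark 6.2.** In the setting of Theorem 6.1(a), let $r=\sigma_F(0)$. If $\sigma_F(\rho)=r-\rho$ for one $\rho\in(0,r)$, then this equality holds on all of $[0,r]$. Indeed, $\sigma_F(\rho)^2-(r-\rho)^2$ is concave and nonnegative on this segment, and it vanishes at an interior point.
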